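\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\Ind}{\mathbb{I}}

\title*{Anglers' game with many rods: the cost of computing an equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Anglers' game with many rods}
\institute{}

\begin{document}
\maketitle

\abstract{Several anglers fish with any number of rods until one of them stops
the expedition. We ask how much work is needed to play an equilibrium of this
non-zero-sum stopping game when the lake can be simulated. There are $N$ anglers,
$K$ decision epochs, arbitrary history-dependent pay-offs in $[0,1]$, and a public
lottery at every epoch. We construct an $\varepsilon$-equilibrium which is played
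on line with $K^{\mathrm{poly}(N/\varepsilon)}$ simulation steps and operations,
whatever the underlying process. The exponential dependence on the accuracy cannot
be removed. For sixteen anglers who may stop simultaneously, every method needs
$\exp(\varepsilon^{-c})$ pay-off queries in the worst case, where $c>0$ is a
constant and $K\le 1/\varepsilon$. If only the angler who made the last catch may
stop, a cost quasi-polynomial in $NK/\varepsilon$ suffices. Both upper bounds
extend to double stopping. In the renewal--reward model with one stop the lottery
is not needed if the weights of the fish have densities of bounded variation and
enter the game only through Lipschitz pay-offs.}

\section{Introduction}

The fishing problem of Starr~\cite{starr} asks when an angler should leave the
lake; see Ferguson~\cite{ferguson} for its history. Karpowicz and
Szajowski~\cite{KS} allowed two rods to be used at once and formulated a game in
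which the rods belong to competing anglers. They solved the optimization problem
with the first stop tied to one rod, and suggested that dynamic programming also
yields an equilibrium of the game. With many rods, however, the state contains the
catch on each rod and the time since its last fish. A grid of states is
exponentially large in the number of rods, and a tree of scenarios is exponentially
large in the number of catches. Our subject is whether this cost is inherent.

Work on non-zero-sum versions of Dynkin's game~\cite{dynkin} has mainly concerned
existence. For the infinite horizon see Shmaya and Solan~\cite{ShS} (two players),
Solan and Solan~\cite{SS} (constant pay-offs and a public lottery) and Simon, Solan
and Tomkowicz~\cite{SST} (conditionally atomless filtrations). The closest
computational results are the following. Kearns, Mansour and Singh~\cite{KMS}
compute approximate equilibria of stochastic games from a simulator, at a cost
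independent of the state space but exponential in the horizon $K$. For a single
decision maker, Goldberg and Chen~\cite{GC} reduce the cost of optimal stopping to
$\exp(O(\varepsilon^{-2}))K^{O(1/\varepsilon)}$. Cetin, Chen and
Goldberg~\cite{CCG} treat packing problems in the same model of computation.
Exponential query bounds for Nash equilibria are known when the number of players
grows (Babichenko~\cite{bab}, Rubinstein~\cite{rub}).

We prove three results for games with $K$ decision epochs, bounded pay-offs and a
public lottery.
\begin{enumerate}
\item For fixed $N$ and $\varepsilon$, an $\varepsilon$-equilibrium of every
$N$-person stopping game can be played at a cost polynomial in $K$
(Theorem~\ref{thm:upper}). No Markov property and no order relation between the
pay-offs is assumed.
\item For $N=16$ the worst-case cost is exponential in a power of $1/\varepsilon$,
even for $K\le1/\varepsilon$ (Theorem~\ref{thm:lower}).
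\item If at most one angler may stop at each epoch, the cost is at most
$\exp(O(\log^3(NK/\varepsilon)))$ (Theorem~\ref{thm:rule}).
\end{enumerate}
The first two are the main results. The third is included for comparison. In
\cite{KS} the right to stop belongs to the angler who made the last catch. This
looks like a convention for avoiding ties, but it changes the cost of an
equilibrium from exponential to quasi-polynomial. Borrowed techniques are credited
where they are used.

\subsection{The anglers' expedition}

There are $n$ rods. On each of them fish are caught according to a renewal process
and have i.i.d.\ weights, all these sequences being independent. The decision
epochs $t=1,\dots,K$, $K\ge2$, are the first $K$ catches. The history $h_t$ records
the moments, rods and weights of the first $t$ catches.

The upper bounds do not use this structure. In general $h_t$ is the history of an
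arbitrary process with values in a standard Borel space, $h_0$ is given, and a
Borel kernel gives the law of $h_{t+1}$ given $h_t$.

\subsection{The competition}

At an epoch $t<K$ a set $\fE_t\subset\{1,\dots,N\}$ of anglers is entitled to stop.
They decide simultaneously. If a non-empty set $S\subset\fE_t$ stops, the game ends
and angler $i$ receives $X^i_t(S)\in[0,1]$. If epoch $K$ is reached, he receives
$X^i_K\in[0,1]$. The sets $\fE_t$ and the pay-offs are Borel functions of the
current history. Under the \emph{last-catch rule} $\fE_t$ consists of the owner of
the rod which caught the $t$-th fish. A ticket that expires at time $t_0$ is
modelled by putting $\fE_t=\emptyset$ afterwards. Stops between the epochs are not
considered. The second stop of \cite{KS} is added in Section~\ref{sec:examples}.

\section{The game and the computational problem}

\subsection{Filtrations and strategies}

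At epoch $t$ all anglers also observe a \emph{public lottery} $U_t$. The $U_t$ are
uniform on $[0,1]$, independent of each other and of the history. Put
$\cH_t=\sigma(h_t,U_1,\dots,U_t)$. A \emph{profile} is an $(\cH_t)$-adapted process
$x=(x_t)_{t<K}$ with values in $[0,1]^N$. If the game reaches $t$, each $i\in\fE_t$
stops with probability $x^i_t$, independently of the others. The remaining
coordinates are ignored. A profile is defined along the whole history, regardless
of when the game ends.

Let $\psi_i(x)$ be the expected pay-off of angler $i$, and let $\psi^*_i(x)$ be its
supremum over all changes of his own strategy. The profile is an
\emph{$\varepsilon$-equilibrium} if $\psi_i^*(x)\le\psi_i(x)+\varepsilon$ for all
$i$. We shall use without comment that changing a profile on an event of
probability $p$ changes $\psi_i$ and $\psi_i^*$ by at most $p$.

For $x\in[0,1]^N$ let $q_t(x)$ be the probability that nobody stops at $t$. Let
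$g^i_t(x,c)$ be the expected pay-off of $i$ at $t$ if he receives $c\in[0,1]$ in
that case, and put
\[
G^i_t(x,c)=\max_{z\in\{0,1\}}g^i_t\big((z,x^{-i}),c\big).
\]
This function is non-decreasing and $1$-Lipschitz in $c$. We have
$G^i_t(0,c)=\max(Z^i_t,c)$, where $Z^i_t=X^i_t(\{i\})$ for $i\in\fE_t$ and
$Z^i_t=0$ otherwise. At the last epoch put $g^i_K=G^i_K=X^i_K$ and $q_K=0$.
Backward induction with $g^i$ gives $\psi_i$, and with $G^i$ it gives $\psi_i^*$.

\subsection{Schemes and their cost}

The game is accessible through \emph{queries}. A simulation query turns a history
$h_t$ and a uniform random number into a sample of $h_{t+1}$. A pay-off query
returns $\fE_t$ and the vector $X_t(S)$, or $X_K$, for a given history and set $S$.

\begin{definition}
A \emph{scheme} is an algorithm which receives $(h_t,U_t)$ at epoch $t$, makes
queries and announces $x_t$. It takes all its random numbers from the lotteries
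drawn so far. Its \emph{cost} is the largest total number of queries and elementary
operations on real numbers over the $K$ epochs.
\end{definition}

All anglers can run the same scheme and obtain the same announcements, so a scheme
defines a profile. The number of rods affects only the work hidden in one query.
Throughout, $\varepsilon\le1/2$, and $C$, $c$ and the constants in $O(\cdot)$ are
positive and absolute.

\section{Construction of an equilibrium}\label{sec:upper}

We first show that some approximate equilibrium is idle at all but a bounded number
of epochs. The choice of the next active epoch is then written as a zero-sum game
between a planner and $N$ inspectors. That game is solved by a learning dynamics
which can be sampled exactly.

\subsection{Fixed number of active epochs}

Let $1/\gamma\ge 2$ be an integer, $\Gamma=\{0,\gamma,2\gamma,\dots,1\}^N$ and
$M=N\gamma^{-2}$.

\begin{lemma}\label{lem:sparse}
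There is a $4N\gamma$-equilibrium with values in $\Gamma$ such that, on every path,
$x_t\ne0$ for at most $M$ epochs.
\end{lemma}

\begin{proof}
Backward induction, with a Borel selection of Nash equilibria of the one-stage
games, gives an exact equilibrium $x$ which does not use the lottery and has
$x_t^i=0$ for $i\notin\fE_t$. Using $U_t$, round the coordinates of $x_t$
independently and without bias to neighbouring multiples of $\gamma$. Call the
result $\tilde x$. The pay-offs are affine in each coordinate, so
$\psi_i(\tilde x)=\psi_i(x)$.

Fix $i$ and put $\theta=2N\gamma$. Let $c_t$ and $\tilde c_t$ be his best-reply
values after epoch $t$ against $x$ and $\tilde x$. We claim that
$\tilde c_t\le c_t':=\min(1,c_t+\theta)$. This is clear for $t=K-1$; assume it for
$t$. As functions of the others' probabilities at $t$, let $a(\cdot)$ be his
pay-off from stopping (zero if he is not entitled), and let $d(\cdot)$ be his
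pay-off from continuing with the value $c'_t$. Both are affine and $1$-Lipschitz in
each coordinate. Hence
\[
\max\{a(\tilde x_t),d(\tilde x_t)\}\le d(\tilde x_t)+\big(a(x_t)-d(x_t)+\theta\big)^+ .
\]
The average of the right side over the rounding is
$\max\{d(x_t),a(x_t)+\theta\}\le G^i_t(x_t,c_t)+\theta$. This gives the claim for
$t-1$. Thus $\tilde x$ is a $2N\gamma$-equilibrium.

Finally, once an angler has had $\gamma^{-2}$ epochs with a positive stopping
probability, set all his later probabilities to zero. The chance that his own coins
have not told him to stop by then is at most $(1-\gamma)^{\gamma^{-2}}\le\gamma$.
So $\psi_i$ and $\psi_i^*$ change by at most $N\gamma$. \qed
\end{proof}

\subsection{Silent games}

A \emph{silent game} has players $k=0,\dots,N$ and starts from a given history. At
each epoch a player who has not yet acted either waits or takes an action from a
finite set. This set may be empty and depends only on the player and the epoch. At
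epoch $K$ he must act. A player sees the history but not the decisions of the
others, and nobody's action ends the game. Each player has at most $A$ admissible
pairs (epoch, action). Given the whole path and the $N+1$ chosen pairs, we can draw
a \emph{pay-off sample} in $[0,1]^{N+1}$. The expectation of its $k$-th coordinate
is denoted by $\phi_k$.

\begin{lemma}\label{lem:silent}
There are profiles of behaviour strategies $\pi_s$, $s\ge0$, with the following
properties.
\begin{itemize}
\item[(i)] For every player $k$, every randomized strategy $\rho$ of his and every
$\beta>0$,
\[
\int_0^\beta\big[\phi_k(\rho,\pi_s^{-k})-\phi_k(\pi_s)\big]\,ds\le\log A .
\]
\item[(ii)] The decisions of a player under $\pi_s$ along any given path can be
drawn exactly and on line. On average this takes at most $e^{(4N+6)s}$ pay-off
samples and $O(NKe^{(4N+7)s})$ other steps.
\end{itemize}
\end{lemma}

The $\pi_s$ follow the replicator dynamics at every history. Part (i) is the known
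regret bound for exponential weights run at each state, cf.~\cite{EKM,sorin}. The
sampler resembles the ancestral selection graph of Krone and Neuhauser~\cite{KN}.
What matters here is that its exponential rate does not depend on $K$.

\begin{proof}
Under $\pi_0$ let each player choose his pair uniformly. We define a procedure
$\mathrm{Draw}(k,h,s)$ which returns a decision (an action, or ``wait'') of player
$k$ at the history $h$.

Draw an exponential time $e$ with mean $1$. If $e\ge s$, return a decision drawn
from $\pi_0$. Otherwise put $z=s-e$ and obtain $a,a'$ from two independent
executions of $\mathrm{Draw}(k,h,z)$. If $a=a'$, return $a$. If not, make two
independent \emph{trials} at time $z$, one for $a$ and one for $a'$, with results
$Y$ and $Y'$. Return $a$ with probability $(1+Y-Y')/2$, and $a'$ otherwise.

A trial for $a$ at time $z$ extends $h$ to a full path by simulation. Player $k$
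waits until $h$ and decides $a$ there. His later decisions, and the decisions of
the others from the start of the silent game, are produced by
$\mathrm{Draw}(\cdot,\cdot,z)$, epoch by epoch, until the player concerned acts.
The result is the $k$-th coordinate of a pay-off sample.

The recursion is dominated by a branching process with rate $1$ and $O(NK)$
offspring, so its expected size is finite and locally bounded in $s$. Define
$\pi^k_s(\cdot|h)$ as the law of the output. Let $Q_s(h,a)$ be the mean result of a
trial, and put $\bar Q_s(h)=\sum_a\pi^k_s(a|h)Q_s(h,a)$. Conditioning on $e$ gives
\begin{equation}\label{eq:rep}
e^s\pi^k_s(a|h)=\pi^k_0(a|h)+\int_0^se^z\pi^k_z(a|h)
\big[1+Q_z(h,a)-\bar Q_z(h)\big]\,dz .
\end{equation}
Therefore
\[
\log\pi^k_\beta(a|h)-\log\pi^k_0(a|h)=\int_0^\beta[Q_s(h,a)-\bar Q_s(h)]\,ds .
\]
Sum this over the decisions made by $\rho$, up to and including its action, and
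take expectations. The left side is at most $\log A$. Since
$Q_s(h_t,\text{wait})=\bE[\bar Q_s(h_{t+1})|h_t]$, the right side telescopes to the
integral in (i).

For (ii) let $p_s(h)=1-\pi^k_s(\text{wait}|h)$. By \eqref{eq:rep},
$p_z(h)\le e^{s-z}p_s(h)$ for $z\le s$. Let $m(s)$ be the supremum, over all trials
at times at most $s$, of the expected number of trials in the recursion, the first
one included.

Apart from trials, the executions started by $\mathrm{Draw}(k,h,s)$ form a binary
Yule tree with $e^{s-z}dz$ expected splittings in $dz$. A splitting starts two
trials only if $a\ne a'$, which has probability at most $2p_z(h)$. So
$\mathrm{Draw}(k,h,s)$ causes on average at most
\[
4\,p_s(h)\int_0^se^{2(s-z)}m(z)\,dz
\]
trials. Along a fixed path, the sum over $t$ of $p_s(h_t)$ times the probability of
waiting until $t$ equals $1$. Hence all decisions of one player together cause at
most $4\int_0^se^{2(s-z)}m(z)\,dz$ trials, and
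\[
m(s)\le1+4(N+1)\int_0^se^{2(s-z)}m(z)\,dz .
\]
Gronwall's inequality gives $m(s)\le e^{(4N+6)s}$, and the same bound follows for
one player's decisions. A trial itself uses one pay-off sample, at most $K$
simulation queries and $O(NKe^s)$ expected operations. \qed
\end{proof}

\subsection{Promises and inspectors}

A \emph{plan from $h_t$} is a profile for the epochs after $t$. Its values $\psi_i$
and $\psi_i^*$ are understood conditionally on $h_t$. Following the idea of
promised values of Abreu, Pearce and Stacchetti~\cite{APS}, we describe the future
by promised upper bounds on the $\psi_i^*$.

Fix $\eta>0$ and an integer $1/\kappa$. A \emph{state} is $\fs=(h_t,m,b,\lambda)$
with $t<K$. Here $m\le M$ is the number of active epochs left,
$b\in\{0,\kappa,\dots,1\}^N$ is the promise, and $\lambda\in[0,1]$ is the
probability that nobody has stopped so far. For a plan $y$ from $h_t$ put
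\[
J(y,\fs)=\sum_i\big(\psi_i^*(y)-b_i\big)^++\lambda\sum_i\big(1-\psi_i(y)\big).
\]
At the initial state $\fs_0=(h_0,M,0,1)$ we have
\begin{equation}\label{eq:root}
J(y,\fs_0)=N+\sum_i\big(\psi_i^*(y)-\psi_i(y)\big).
\end{equation}

By induction on $m$ we define a silent game, a number $V(\fs)$ and a plan $y(\fs)$.
Player $0$ is the planner. He acts at an epoch $\tau\in(t,K]$. If $\tau<K$, which
is allowed only for $m\ge1$, his action is a vector $x\in\Gamma$ together with a
new promise $b'$. It leads to the state
$\fs'=(h_\tau,m-1,b',\lambda q_\tau(x))$. At $K$ he has a single action. Player
$i\ge1$ is an inspector. He either abstains, which is his action at epoch $t$, or
chooses an epoch $\sigma_i\in(t,K]$. The loss is
\begin{align*}
\Lambda={}&\sum_{i\text{ not abstaining}}\Big[Z^i_{\sigma_i}\Ind_{\{\sigma_i<\tau\}}
+G^i_\tau(x,b'_i)\Ind_{\{\sigma_i\ge\tau\}}-b_i\Big]\\
&+\lambda\sum_i\big(1-g^i_\tau(x,1)\big)+V(\fs').
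\end{align*}
Here and below, terms containing $\fs'$ are zero when $\tau=K$. With $H=2N(M+1)$,
the planner's pay-off is $(H-\Lambda)/2H$ and each inspector's is $(H+\Lambda)/2H$.

We may take $A=(K+1)(1+1/\gamma)^N(1+1/\kappa)^N$. Let $\pi_s$ be given by
Lemma~\ref{lem:silent} and put
\[
\beta=\frac{2HN\log A}{\eta},\qquad
V(\fs)=\frac1\beta\int_0^\beta\bE_{\pi_s}\Lambda\,ds .
\]
An unbiased sample of $V(\fs)$ is obtained by drawing $s$ uniformly, playing
$\pi_s$ once, and replacing $V(\fs')$ by such a sample. By induction its absolute
value is at most $2N(m+1)\le H$. This provides the pay-off samples which the lemma
requires.

Let $\bar\pi$ be the planner's strategy ``draw $s$ uniformly from $[0,\beta]$ and
use $\pi_s^0$''. The plan $y(\fs)$ follows $\bar\pi$: it announces $0$ before
$\tau$, announces $x$ at $\tau$, and continues with $y(\fs')$.

The number $s$ must not become known to the anglers, so $\bar\pi$ is used in
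behavioural form. At an epoch $u$ before which the planner has not acted, we use
fresh random numbers from $U_u$ to draw $s$ and to run $\pi_s^0$ along the observed
history. We repeat this until a run has waited at all epochs before $u$, and take
its decision at $u$. The law of this decision depends only on $\fs$ and $h_u$, and
the joint law of the path and the action is that of $\bar\pi$.

\begin{lemma}\label{lem:promise}
For every state $\fs=(h_t,m,b,\lambda)$, and every plan $y$ from $h_t$ with values
in $\Gamma$ and at most $m$ non-zero announcements on each path,
\[
J(y(\fs),\fs)-(m+1)\eta\ \le\ V(\fs)\ \le\ J(y,\fs)+(m+1)(\eta+N\kappa).
\]
\end{lemma}

\begin{proof}
The expected loss is additive over the inspectors. So Lemma~\ref{lem:silent}(i)
gives, for every strategy $\rho$ of the planner,
\begin{equation}\label{eq:sandwich}
\sup_\nu\bE_{\bar\pi,\nu}\Lambda-\eta\le V(\fs)\le\sup_\nu\bE_{\rho,\nu}\Lambda+\eta ,
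\end{equation}
where $\nu$ ranges over the strategies of the inspectors. We use induction on $m$
and the identity
\begin{equation}\label{eq:onpath}
1-g^i_\tau(x,c)=1-g^i_\tau(x,1)+q_\tau(x)(1-c).
\end{equation}
For $m=0$ we have $\tau=K$, and the argument needs no induction hypothesis.

Under $y(\fs)$ the lotteries before $\tau$ tell an angler nothing about the future
beyond the fact that the planner has not acted. Therefore
\[
\psi_i^*(y(\fs))=\sup_\sigma\bE\Big[Z^i_\sigma\Ind_{\{\sigma<\tau\}}
+G^i_\tau\big(x,\psi_i^*(y(\fs'))\big)\Ind_{\{\sigma\ge\tau\}}\Big],
\]
where $\sigma$ ranges over stopping times of the history. Use
$G^i_\tau(x,c)\le G^i_\tau(x,b_i')+(c-b'_i)^+$, and note that the option to abstain
produces the positive part in $J$. With \eqref{eq:onpath} we obtain
\[
J(y(\fs),\fs)\le\sup_\nu\bE_{\bar\pi,\nu}\Lambda+\bE\big[J(y(\fs'),\fs')-V(\fs')\big]
\le V(\fs)+\eta+m\eta .
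\]

For the other inequality let $\rho$ imitate $y$, using private copies of the
lotteries. It acts at the first non-zero announcement $x$ of $y$, or at $K$ if
there is none. Let $y'$ be the continuation of $y$, and let $b'_i$ be
$\psi_i^*(y')$ rounded up to a multiple of $\kappa$. Against $\rho$ the term of
inspector $i$ has expectation at most $(\psi_i^*(y)-b_i)^++\kappa$. By the
induction hypothesis,
\[
V(\fs')\le\lambda q_\tau(x)\sum_i(1-\psi_i(y'))+m(\eta+N\kappa).
\]
Now \eqref{eq:onpath} and \eqref{eq:sandwich} complete the proof. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
There is a scheme of cost at most $K^{(N/\varepsilon)^C}$ which plays an
$\varepsilon$-equilibrium of every stopping game with $N$ anglers, $K$ epochs,
pay-offs in $[0,1]$ and a public lottery.
\end{theorem}

\begin{proof}
Take $1/\gamma=\lceil16N^2/\varepsilon\rceil$, $\eta=\varepsilon/(16(M+1))$ and
$1/\kappa=\lceil8N(M+1)/\varepsilon\rceil$. Apply Lemma~\ref{lem:promise} at
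$\fs_0$ to the profile of Lemma~\ref{lem:sparse}. By \eqref{eq:root},
\[
\sum_i\big(\psi_i^*(y(\fs_0))-\psi_i(y(\fs_0))\big)
\le4N^2\gamma+(M+1)(2\eta+N\kappa)\le\varepsilon/2 .
\]

Here $M=(N/\varepsilon)^{O(1)}$ and $\beta\le(N/\varepsilon)^{O(1)}\log K$. The
functions $g_\tau$ and $G_\tau$ are computed from $2^N$ pay-off queries. By
Lemma~\ref{lem:silent}(ii), each of the $M+1$ levels multiplies the expected cost
of a sample by at most $K2^{O(N)}e^{O(N\beta)}$.

During the play at most $M+1$ states are visited. In each of them, given the path,
the expected number of repetitions at epoch $u$ is the reciprocal of the
probability of waiting until $u$. So there are at most $K$ repetitions per state on
average. The expected total cost is thus at most $K^{(N/\varepsilon)^{O(1)}}$. If
the cost exceeds $4/\varepsilon$ times this bound, abandon the computation and
announce $0$ from then on. This changes the profile with probability at most
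$\varepsilon/4$. \qed
\end{proof}

\section{Construction of a hard expedition}\label{sec:lower}

We hide a number in the final pay-offs and force the anglers to reveal it early in
the game. An $\varepsilon$-equilibrium may behave arbitrarily on a small fraction
of the histories, and it may use the lottery to mix different continuations. If
such errors grew by a constant factor at each level of the recursion, only
$O(\log(1/\varepsilon))$ levels would be enforced. We therefore need a recursion of
fixed dimension in which they do not grow geometrically. Let $[z]_a^b$ denote the
point of $[a,b]$ nearest to $z$.

\subsection{Circuits played by anglers}

A \emph{circuit} has $13$ registers and one gate at each epoch $t<K$. The gate
consists of a deterministic register $i_t$, a deterministic cap $R_t\ge1$, a
threshold $r_t$, and vectors $k_t,b_t\in\mathbb R^{13}$. There is also a final
vector $b_K$. The data at epoch $t$ are functions of $h_t$, and all entries are
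bounded in absolute value by $B\ge1$.

A \emph{run} is an $(\cH_t)$-adapted process $w_t\in[0,R_t]$, $t<K$. Its register
values and its \emph{defect} are
\[
c_t=\bE\Big[\sum_{t<s<K}(k_sw_s+b_s)+b_K\Big|\cH_t\Big],\qquad
\Delta=\sum_{t<K}\bE\Big|w_t-[r_t-c^{i_t}_t]_0^{R_t}\Big| .
\]

\begin{lemma}\label{lem:circuit}
For every circuit and every $0<\delta\le c(KB)^{-3}$ there is a game of $16$
anglers, all of them always entitled, with the following properties. Its pay-offs
at epoch $t$ depend only on $\delta$ and on the data of the circuit up to $t$. In
every $(\delta^{22}/3)$-equilibrium, the stopping probabilities $y_t$ of one
designated angler give a run $w_t=R_t\min(1,y_t/\delta)$ with defect
$O((KB)^3\delta)$.
\end{lemma}

The pair ``register and reader'' below adapts the arithmetic gadget of Daskalakis,
Goldberg and Papadimitriou~\cite{DGP}. The two wardens keep the game from ending
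early, and so rule out equilibria sustained by threats.

\begin{proof}
There are $14$ \emph{workers}: one for each register, and a \emph{reader}, who is
the designated angler. At epoch $t$ the register $i_t$ and the reader are \emph{on
duty}. The first \emph{warden} watches $i_t$ and the second watches the reader.

Suppose that the set $S$ stops at $t<K$, and let $\chi$ indicate that the reader is
in $S$. A warden outside $S$ gets $0$. A warden in $S$ gets $1-\delta$ if the
worker he watches is in $S$, and $-\delta$ otherwise. A worker gets $a=\delta^{20}$
times a \emph{bonus}. In addition he is \emph{fined} $1$ if he is in $S$ while off
duty or together with his warden. The reader's bonus is
$\chi(\delta^{-1}\Ind_{\{i_t\in S\}}-\frac12)$, and that of register $i$ is
\[
\sum_{s\le t}b^i_s+\chi k^i_tR_t/\delta+\Ind_{\{i\in S\}}(r_t-\chi R_t/\delta).
\]
At epoch $K$ register $i$ has the bonus $\sum_{s\le K}b_s^i$, and the other three
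anglers get $0$. Bonuses are bounded by $\delta^{-2}$, so all pay-offs lie in
$[-2,1]$. An affine map takes them to $[0,1]$. In the original scale we must study
an $\epsilon$-equilibrium $x$ with $\epsilon=a\delta^2$.

\emph{Step 1: stopping probabilities are small.} A worker who never stops is never
fined. So each worker is fined with probability at most
$2a\delta^{-2}+\epsilon\le\delta^{16}$. A warden gains only when a worker is fined,
and he can secure $0$. Hence he stops with probability $O(\delta^{15})$, and no
deviation gives him more than $O(\delta^{16})$.

Let $\bar x$ be the profile in which the workers on duty stop with probability
$\min(x^i_t,\delta)$ and nobody else stops. Let $\tau$ be the first epoch with
$\|x_t-\bar x_t\|_1>\delta^8$. Given the history and the lotteries, the game
reaches $\tau$ with probability at least $1-3K\delta\ge1/2$. At $\tau$ some
coordinate of $x-\bar x$ exceeds $\delta^8/16$.

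By the bounds above, this happens for a warden or for a worker off duty with
probability $O(\delta^7)$. For a worker on duty it happens with probability
$O(\delta^8)$. Otherwise his warden would gain too much by stopping at $\tau$ in
exactly this case, and never at other times. Consequently
\begin{equation}\label{eq:close}
\bE\sum_t\|x_t-\bar x_t\|_1=O(K\delta^7)=O(\delta^6).
\end{equation}
By coupling, the expected bonuses under $x$ and $\bar x$ differ by $O(\delta^4)$.
The same holds if one worker never stops in both profiles.

\emph{Step 2: fines are negligible.} Write $\delta u_t$ and $\delta v_t$ for the
probabilities of $i_t$ and of the reader under $\bar x$, so that $w_t=R_tv_t$. Let
$p_t\in[1-2K\delta,1]$ be the conditional probability of reaching $t$ under
$\bar x$. Put $u_K=v_K=w_K=0$. The expected bonuses of register $i$ and of the
reader under $\bar x$ are
\begin{equation}\label{eq:bonus}
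\bE\sum_tp_t\big[b^i_t+k^i_tw_t+\Ind_{\{i=i_t\}}\delta u_t(r_t-w_t)\big],\qquad
\bE\sum_tp_t\,\delta v_t(u_t-\tfrac12).
\end{equation}
Put $\zeta=K^2B^2\delta$. A worker who never stops changes his expression in
\eqref{eq:bonus} by $O(\zeta)$. So under $x$ he is in fact fined with probability
$O(a\zeta)$.

Let $z_t$ and $f_t$ be the probabilities, under $x$, of a warden and of the worker
he watches. Let $p^x_t$ be the conditional probability of reaching $t$ under $x$.
The warden's pay-off is $\bE\sum p_t^xz_t(f_t-\delta)$. If he sets $z_t=0$ whenever
$f_t<\delta$, the negative terms disappear and the other terms do not decrease.
Hence
\begin{equation}\label{eq:slack}
\bE\sum_tp^x_tz_t(\delta-f_t)^+\le\epsilon .
\end{equation}

\emph{Step 3: deviations at one epoch.} Fix $t$ and an $\cH_t$-measurable
$u'\in\{0,1\}$. On the event $\{f_t\le1/2\}$ let register $i_t$ add
$\delta(u'-u_t)$ to his probability $f_t$. The increase is at most
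$(\delta-f_t)^+$, so by \eqref{eq:slack} his expected fine at $t$ grows by at most
$\epsilon$. His later fines are multiplied by at most $1+2\delta$, so they grow by
$O(a\zeta\delta)$.

Up to $O(\delta^4)$, his bonus changes as \eqref{eq:bonus} does when $u_t$ is
replaced by $u'$. Here \eqref{eq:close} also covers the event $\{f_t>1/2\}$. That
change equals $\delta\,\bE[(u'-u_t)(r_t-w_t-c^{i_t}_t)]+O(\zeta\delta)$. The same
reasoning applies to the reader. Since no deviation gains more than $\epsilon$, the
variables
\[
D_1=\max_{u'\in\{0,1\}}(u'-u_t)(r_t-w_t-c^{i_t}_t),\qquad
D_2=\max_{v'\in\{0,1\}}(v'-v_t)(u_t-\tfrac12)
\]
have expectations $O(\zeta)$.

Let $w^*=[r_t-c_t^{i_t}]_0^{R_t}$ and $d=|w_t-w^*|$. If $w_t>w^*$, then
$r_t-w_t-c_t^{i_t}\le-d$ and $v_t\ge d/B$. So $D_1\ge d/4$ when $u_t\ge1/4$, and
$D_2\ge d/4B$ otherwise. If $w_t<w^*$, then $r_t-w_t-c_t^{i_t}\ge d$ and
$1-v_t\ge d/B$, and we distinguish $u_t\le3/4$ from $u_t>3/4$ in the same way. Thus
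$\bE d=O(B\zeta)$, and it remains to sum over $t$. \qed
\end{proof}

\subsection{A hidden number}

Let $n$ be a multiple of $16$ and $D=n/8$. Consider the tree of sequences
$(j_1,\dots,j_\ell)$, $0\le\ell\le D$, with entries in $\{0,\dots,n-1\}$. Let
$\cL_\ell$ be the set of lines $P(j)=\alpha+\beta j$ whose integer coefficients lie
in $[0,n^9)$ for even $\ell$, and in $[0,n^5)$ for odd $\ell$. Their values are
below $n^{10}$ and $n^6$ respectively. For odd $\ell$ put
$f_\ell(P)=\alpha+n^5\beta$, which is a bijection onto the integers in
$[0,n^{10})$. For even $\ell$ a map $f_\ell$ onto the integers in $[0,n^6)$ is
chosen below.

A labelling of the tree is \emph{admissible} if every node of depth $\ell<D$
carries a line $P\in\cL_\ell$ such that the node has the label $f_\ell(P)$ and its
$j$-th child has the label $P(j)$. This is a recursive form of Shamir's secret
sharing~\cite{shamir}. We need it over the integers, where a line can be tested by
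a real quadratic form. The odd levels serve to keep the labels small.

\begin{lemma}\label{lem:secret}
The maps $f_\ell$ and a random admissible labelling can be chosen so that the root
label is uniform on $n^6$ values and is independent of the answers to any adaptive
sequence of fewer than $2^{n/16}$ queries for labels of leaves.
\end{lemma}

\begin{proof}
Tverberg's theorem~\cite{tverberg} states that any set of at least $(r-1)(m+1)+1$
points of $\mathbb R^m$ can be partitioned into $r$ parts whose convex hulls have a
common point. For even $\ell$ map each of the $n^{18}$ lines to the vector
$(\Ind_{\{P(j)=y\}})_{j<n,\,y<n^{10}}$, and take $m=n^{11}$, $r=n^6$. Let
$f_\ell(P)$ be the number of the part containing $P$. We obtain laws $\mu_\sigma$
on $f_\ell^{-1}(\sigma)$ such that, for each single $j$, the law of $P(j)$ under
$\mu_\sigma$ does not depend on $\sigma$.

Choose the root label uniformly and proceed downwards. A node of even depth with
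label $\sigma$ draws its line independently from $\mu_\sigma$. At odd depth the
label determines the line.

Fix a set of leaves and call them exposed. A node of odd depth is exposed if it has
an exposed child. An inner node of even depth is exposed if it has two exposed
children. By induction from the leaves, if a node is not exposed, then the law of
the labels of the chosen leaves below it, given its own label, does not depend on
that label. Indeed, only an exposed child can carry information, and at even depth
the law of one child's label is fixed.

Exposing the root takes $2^{D/2}$ leaves. For a fixed value of the algorithm's
random numbers, each sequence of answers is an event concerning a fixed set of
fewer leaves. Its probability therefore does not depend on the root label. \qed
\end{proof}

\subsection{Decoding by conditional expectations}

Take $n$ Poisson rods with equal rates. The rods which make the successive catches
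are then independent and uniform on $\{0,\dots,n-1\}$.

\begin{lemma}\label{lem:decode}
For every admissible labelling there is a circuit with $K\le2n^{19}$ and
$B\le28n^{56}$ such that:
\begin{itemize}
\item[(i)] only $b_K$ depends on the labelling, and at each history it depends on
the label of one leaf;
\item[(ii)] a fixed function of $(w_t)$ equals the root label with probability at
least $1/2$ in every run with defect $\Delta\le n^{-62}$.
\end{itemize}
\end{lemma}

As in the sum-check protocol~\cite{LFKN}, a false line is detected at a random
point. As in Forney's decoding~\cite{forney}, every label is passed on with a
confidence weight. Weight on false labels may destroy much true weight, but it will
not multiply itself.

\begin{proof}
\emph{The circuit.} The epochs are divided into consecutive levels $0,\dots,D$,
level $D$ being the epoch $K$. Let $j_\ell$ be the rod at the first epoch of level
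$\ell$, and let $\cG_\ell$ be the $\sigma$-field $\cH_t$ of that epoch. The
\emph{true line} $P_\ell$ is the line at the node $(j_1,\dots,j_\ell)$. Put
\[
e(j,y)=(1,j,j^2,y,jy,y^2).
\]
For every line $P$ there is a vector $\lambda_P$, with entries of absolute value at
most $2n^{18}$, such that $\lambda_P\cdot e(j,y)=1-(y-P(j))^2$.

The registers form two banks of six, with radius $\rho=n^{38}$, and one scratch
register, with radius $\rho=14n^{56}$. Level $\ell$ writes to bank $\ell\bmod2$,
and the other bank is its input. We call $k_tw_t+b_t$ the increment of gate $t$. A
gate which \emph{reads} a register of radius $\rho$ has threshold $\rho$ and cap
$2\rho$. Its \emph{reading} is $\rho-w_t$, which equals $[c^{i_t}_t]_{-\rho}^\rho$
up to the error of the gate. A \emph{reset} reads a register and subtracts the
reading from that register.

In the order of time, a level $\ell<D$ begins with resets of the six input
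registers. Then, for each $P\in\cL_\ell$ in turn, it contains:
\begin{enumerate}
\item a reset of the scratch register;
\item the \emph{line gate} of $P$, which acts on the scratch register with
threshold $-1/n$ and cap $1$; its value is denoted by $w^P_\ell$, and it adds
$w^P_\ell\,e(j_\ell,f_\ell(P))$ to bank $\ell\bmod2$;
\item seven reading gates, which add to the scratch register the reading of the
first register of bank $\ell\bmod2$, and the readings of the input registers
multiplied by the entries of $-\lambda_P$.
\end{enumerate}
Finally $b_K$ adds $e(j_D,y)$ to bank $D\bmod2$, where $y$ is the label of the leaf
$(j_1,\dots,j_D)$. We regard level $D$ as having a single, true, line with weight
$1$ and label $y$. This gives (i) and the bounds on $K$ and $B$.

\emph{The equation at a line gate.} Split $c_t^i$ into the conditional expectation
of the increments before the next reset of $i$ (the main part) and a remainder. If
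there is no later reset, the remainder is zero. Because of the caps, the main part
never exceeds the radius in absolute value. Hence at a reset $s$ the absolute value
of $c_s^i$ plus the increment is at most that of the remainder at $s$ plus the
error of the gate. By induction over the resets, every remainder has $L^1$ norm at
most $\Delta$. Every reading is therefore within $2\Delta$ in $L^1$ of the main
part.

For the line gate of $P$, at epoch $s$ of level $\ell$, we obtain
\begin{equation}\label{eq:line}
w^P_\ell=[g_s-L_s]_0^1+\xi_s,\qquad\bE|\xi_s|\le30n^{18}\Delta .
\end{equation}
Here $L_s$ is the conditional expectation, given $\cH_s$, of the total weight of
the later line gates of level $\ell$, and
\[
g_s=\bE\Big[\sum_Qw^Q_{\ell+1}\big(1-(f_{\ell+1}(Q)-P(j_{\ell+1}))^2\big)
\Big|\cH_s\Big]-\frac1n .
\]
Let $\Xi_\ell$ be the sum of $|\xi_s|$ over level $\ell$. Then
$\sum_\ell\bE\Xi_\ell\le\Delta':=n^{-23}$.

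\emph{A maximum principle.} Let $\mathcal P$ be a $\cG_\ell$-measurable set of
lines. Suppose that $Y\ge0$ satisfies $g_s\le\bE[Y|\cH_s]$ at the gates of all
lines in $\mathcal P$. Then
\begin{equation}\label{eq:max}
\bE\Big[\sum_{P\in\mathcal P}w_\ell^P\Big|\cG_\ell\Big]\le\bE[Y+\Xi_\ell|\cG_\ell].
\end{equation}
Indeed, let $L'_s\le L_s$ be the part of $L_s$ which comes from $\mathcal P$. At a
gate in $\mathcal P$, equation \eqref{eq:line} gives
$L_s'+w_\ell^P\le\max(L'_s,g_s)+|\xi_s|$. Backward induction over the gates gives
\eqref{eq:max}.

\emph{Total weight.} Put $T_\ell=\sum_Pw_\ell^P$ and
$\bar T_\ell=\bE[T_\ell|\cG_\ell]$. Apply \eqref{eq:max} to all lines with
$Y=T_{\ell+1}$, and iterate down to $T_D=1$. This gives
\begin{equation}\label{eq:total}
\bE(\bar T_\ell-1)^+\le\Delta' .
\end{equation}

\emph{False weight.} Put $W_\ell=T_\ell-w_\ell^{P_\ell}$ and let $P\ne P_\ell$. We
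have $f_{\ell+1}(P_{\ell+1})=P_\ell(j_{\ell+1})$, and all values are integers. So
the term $Q=P_{\ell+1}$ in $g_s$ is positive only if
$P(j_{\ell+1})=P_\ell(j_{\ell+1})$. This event belongs to $\cG_{\ell+1}$ and has
probability at most $1/n$ given $\cH_s$. Therefore \eqref{eq:max} applies to the
false lines with $Y=W_{\ell+1}+(\bar T_{\ell+1}-1)^+$. Since $W_D=0$,
\begin{equation}\label{eq:false}
\bE W_\ell\le2D\Delta' .
\end{equation}

\emph{True weight.} Let $s$ be the gate of $P_\ell$. By \eqref{eq:line},
$L_s+w_\ell^{P_\ell}\ge\min(g_s,1)-|\xi_s|$. Moreover
\[
\bE g_s\ge\bE T_{\ell+1}-n^{20}\,\bE W_{\ell+1}-1/n ,
\]
and $\bE(g_s-1)^+\le\Delta'$ by \eqref{eq:total} and Jensen's inequality. Summing
over the levels and using \eqref{eq:false}, we get
\[
\bE T_0\ge1-D/n-D(2Dn^{20}+2)\Delta'\ge3/4,\qquad\bE W_0\le1/8 .
\]
Since $w_0^{P_0}\le1$, it follows that
$\bP(w_0^{P_0}>W_0)\ge\bE[T_0-2W_0]\ge1/2$. On this event the heaviest line of
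level $0$ is $P_0$, and $f_0(P_0)$ is the root label. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that for every sufficiently small $\varepsilon$ there is a
family of stopping games with the following properties. Each has $16$ anglers, all
entitled at every epoch, $K\le1/\varepsilon$ epochs, the same Poisson rods, and
history-dependent pay-offs in $[0,1]$. Any scheme which plays an
$\varepsilon$-equilibrium of every game in the family, with or without using the
lottery, makes at least $\exp(\varepsilon^{-c})$ pay-off queries in the worst case.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:circuit} to the circuits of Lemma~\ref{lem:decode}, with
$\delta$ a sufficiently small fixed power of $1/n$. Then for some $C\ge20$ every
$n^{-C}$-equilibrium gives a run with defect at most $n^{-62}$. Take the largest
multiple $n$ of $16$ with $\varepsilon\le n^{-C}$.

Run the scheme on the game given by the random labelling of
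Lemma~\ref{lem:secret}. Its announcements determine the root label with probability
at least $1/2$. The history, the lotteries and the simulator do not depend on the
labelling, and a pay-off query reveals at most one leaf. With fewer than $2^{n/16}$
such queries the probability of success would be $n^{-6}$. \qed
\end{proof}

\section{Construction of an equilibrium under the last-catch rule}\label{sec:rule}

The wardens of Section~\ref{sec:lower} work by stopping together with another
angler. Assume now that $|\fE_t|\le1$. Let $R^i_t=X^i_t(\fE_t)$ if
$\fE_t\ne\emptyset$, let $R^i_t=0$ otherwise, and let $R^i_K=X^i_K$. The value
which $i$ can secure against all the others is given by
\[
V^i_K=R^i_K,\quad C^i_t=\bE[V^i_{t+1}|h_t],\quad
V^i_t=\begin{cases}\max(R^i_t,C^i_t)&\text{if }\fE_t\subset\{i\},\\
\min(R^i_t,C^i_t)&\text{otherwise.}\end{cases}
\]
We estimate it by Newton's method for a smoothed recursion. Local quadratic
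convergence of this method is known for entropy-regularized control~\cite{cen}.

\begin{lemma}\label{lem:newton}
At any history, $C^i_t$ can be estimated within $\eta=\varepsilon/8$, with failure
probability at most $\varepsilon/(4NK)$, at cost
$\exp(O(\log^3(NK/\varepsilon)))$.
\end{lemma}

\begin{proof}
Drop the index $i$. Let $s_t=1$ at a maximum and $s_t=-1$ at a minimum, and put
$k_t=K-t+1$. For $\beta>0$ define $Y^\beta_K=\beta R_K$,
$c^\beta_t=\bE[Y^\beta_{t+1}|h_t]$ and $Y^\beta_t=\varphi_t(c_t^\beta)$, where
\[
\varphi_t(c)=s_t\log\Big(\frac1{k_t}e^{s_t\beta R_t}+\frac{k_t-1}{k_t}e^{s_tc}\Big).
\]
These values lie in $[0,\beta]$. For $\theta\ge1$ we claim that
\begin{equation}\label{eq:scale}
|Y_t^{\theta\beta}-\theta Y_t^\beta|\le(\theta-1)\log k_t .
\end{equation}
Write $k=k_t$, $a=e^{s_t\beta R_t}$ and $b=e^{s_tc_t^\beta}$. By backward
induction, $\exp(s_tY_t^{\theta\beta})=(a^\theta+(k-1)\mu b^\theta)/k$ with
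$|\log\mu|\le(\theta-1)\log(k-1)$. This is at most
\[
k^{\theta-1}\big[(a/k)^\theta+((k-1)b/k)^\theta\big]
\le k^{\theta-1}\exp(s_t\theta Y^\beta_t),
\]
and by Jensen's inequality it is at least $k^{1-\theta}\exp(s_t\theta Y^\beta_t)$.
This proves \eqref{eq:scale}. Dividing by $\theta$ and letting $\theta\to\infty$
gives $|Y_t^\beta-\beta V_t|\le\log K$.

The function $p_t=1-\varphi_t'$ takes values in $(0,1)$ and satisfies
$|\varphi_t''|\le p_t$ and $|(\log p_t)'|\le1$. So if $|\hat c-c|\le1/4$, the
tangent to $\varphi_t$ at $\hat c$ misses $\varphi_t(c)$ by at most
$p_t(\hat c)/16$.

Simulate a path from $h_t$. Suppose that for each $u\in(t,K)$ we have an estimate
$\hat c_u$ within $1/4$ of $c_u^\beta$, computed from $h_u$ with fresh random
numbers. Put
\[
y_K=\beta R_K,\qquad y_u=\varphi_u(\hat c_u)+\varphi_u'(\hat c_u)(y_{u+1}-\hat c_u).
\]
Since $(1-p)/16+p/16=1/16$, backward induction gives
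$|\bE[y_u|h_u]-Y_u^\beta|\le1/16$. Also $|y_u|\le3K(\beta+1)$. By Hoeffding's
inequality the mean of $m$ independent copies of $y_{t+1}$ is within $1/8$ of
$c_t^\beta$, except with probability $f=2\exp(-cm/(K(\beta+1))^2)$.

Put $\ell=1+\log K$, $\theta=1+1/(16\ell)$ and $\beta_j=\theta^j/8$. For $\beta_0$
the estimate $0$ is within $1/8$. By \eqref{eq:scale}, $\theta$ times an estimate
within $1/8$ for $\beta_j$ is within $1/4$ for $\beta_{j+1}$. So we may apply the
procedure recursively. Replacing failed estimates by exact values in the analysis
shows that the failure probabilities satisfy $f_{j+1}\le mKf_j+f$.

After $J=O(\log^2(K/\varepsilon))$ steps $\beta_J\ge\ell/\eta$, and the estimate
divided by $\beta_J$ is within $\eta$ of $C_t$. For $m=(NK/\varepsilon)^{O(1)}$ the
probability $f_J$ is as small as required, and the cost is $(O(mK))^J$. \qed
\end{proof}

\begin{theorem}\label{thm:rule}
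For stopping games with pay-offs in $[0,1]$, a public lottery and at most one
entitled angler at each epoch, there is a scheme of cost
$\exp(O(\log^3(NK/\varepsilon)))$ which plays an $\varepsilon$-equilibrium.
\end{theorem}

\begin{proof}
We use the threat strategies of games with perfect information, cf.~\cite{TR}. At
each epoch compute estimates $\hat C_t^i$ for all $i$ from the lottery. After a
change on an event of probability $\varepsilon/4$, all of them are within $\eta$.

Let $\tau$ be the first epoch at which the entitled angler $i$ has
$R_t^i\ge\hat C_t^i-\eta$, or $K$ if there is none. Nobody stops before $\tau$, and
$i$ stops at $\tau$. If the game goes on, an entitled angler other than $i$ stops
whenever $R^i_t\le\hat C^i_t+\eta$.

For every angler $j$ the process $V^j$ is a submartingale up to $\tau$, and
$R^j_\tau\ge V^j_\tau-2\eta$. At his own epochs $V_t^j\ge R^j_t$, so stopping before
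$\tau$ gains him at most $2\eta$.

After $\tau$, whatever $i$ does, $V^i$ is a supermartingale until the game ends,
and his pay-off is at most its final value plus $2\eta$. Refusing to stop at $\tau$
thus gives him at most $C^i_\tau+2\eta\le R^i_\tau+4\eta$. The two deviations occur
on disjoint events. The total gain is at most $4\eta+\varepsilon/2=\varepsilon$.
\qed
\end{proof}

\section{Examples}\label{sec:examples}

In the renewal--reward model the last digits of the weights can serve as the
lottery. This is a quantitative use of atomless information, cf.~\cite{SST}.

\begin{corollary}
In the renewal--reward model, let the weights have densities of total variation at
most $L$. Let the pay-offs be $L$-Lipschitz in each weight, and let the sets
$\fE_t$ not depend on the weights. Then, given $L$, Theorems~\ref{thm:upper}
and~\ref{thm:rule} hold for Nash $\varepsilon$-equilibria of the game without a
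lottery.
\end{corollary}

\begin{proof}
Round the weights down to multiples of $d=\varepsilon/(8KL)$. This changes the
pay-offs by at most $\varepsilon/8$. Replace each density by its averages over the
cells of length $d$. This changes the law of $h_K$ by at most $KLd=\varepsilon/8$
in total variation. Under the new law the positions of the weights inside their
cells are uniform, independent of each other and of the rounded history. Use them
as the $U_t$, and play an $\varepsilon/2$-equilibrium of the rounded game. \qed
\end{proof}

In \cite{KS} the first stop changes the method of fishing, and its author chooses
the end of the expedition. More generally, let a first stop by the set $S$ at $h_t$
start a second stopping game with at most $K$ epochs, whose process and pay-offs
depend on $(h_t,S)$.

\begin{corollary}
With a public lottery and pay-offs in $[0,1]$, Theorem~\ref{thm:upper} holds for
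such double stopping games. Theorem~\ref{thm:rule} holds for them if at most one
angler is entitled at each epoch of both periods.
\end{corollary}

\begin{proof}
Play an $\varepsilon$-equilibrium in every second game, and let $X_t(S)$ be its
vector of expected pay-offs. Estimate these vectors by repeated play, so that with
probability $1-\varepsilon$ all estimates along a path are within $\varepsilon$.
Draw the estimates from an independent part of the lottery and include them in the
history. Play an $\varepsilon$-equilibrium of the first period with the estimated
pay-offs. The estimation changes the pay-off of any profile by at most
$2\varepsilon$. A deviation therefore gains at most $5\varepsilon$ in the first
period and $\varepsilon$ in the second. The costs multiply, which preserves the
form of both bounds. Now replace $\varepsilon$ by $\varepsilon/6$. \qed
\end{proof}

\section{Conclusions}

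For a fixed number of anglers with a public lottery, neither the number of rods nor
the number of catches forces an exponential cost. The accuracy does, once sixteen
anglers may stop together, and the last-catch rule removes this obstacle. The
exponents have not been optimized, and the schemes are not meant for practical use.
The lower bound concerns pay-offs given by queries, so it does not exclude fast
methods for particular utility functions. We do not know whether it holds for fewer
anglers, in particular for two. Nor do we know whether Theorem~\ref{thm:upper}
holds for arbitrary processes without the lottery.

\begin{thebibliography}{99}

\bibitem{APS} Abreu, D., Pearce, D., Stacchetti, E.: Toward a theory of discounted
repeated games with imperfect monitoring. Econometrica \textbf{58}, 1041--1063
(1990)

\bibitem{bab} Babichenko, Y.: Query complexity of approximate Nash equilibria.
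J. ACM \textbf{63}(4), Article 36 (2016)

\bibitem{cen} Cen, S., Cheng, C., Chen, Y., Wei, Y., Chi, Y.: Fast global
convergence of natural policy gradient methods with entropy regularization. Oper.
Res. \textbf{70}, 2563--2578 (2022)

\bibitem{CCG} Cetin, S., Chen, Y., Goldberg, D.A.: Online stochastic packing and
combinatorial allocation with general correlations. arXiv:2508.13458

\bibitem{DGP} Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H.: The complexity
of computing a Nash equilibrium. SIAM J. Comput. \textbf{39}, 195--259 (2009)

\bibitem{dynkin} Dynkin, E.B.: Game variant of a problem on optimal stopping.
Soviet Math. Dokl. \textbf{10}, 270--274 (1969)

\bibitem{EKM} Even-Dar, E., Kakade, S.M., Mansour, Y.: Online Markov decision
processes. Math. Oper. Res. \textbf{34}, 726--736 (2009)

\bibitem{ferguson} Ferguson, T.S.: A Poisson fishing model. In: Festschrift for
Lucien Le Cam, pp. 235--244. Springer, New York (1997)

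\bibitem{forney} Forney, G.D.: Generalized minimum distance decoding. IEEE Trans.
Inform. Theory \textbf{12}, 125--131 (1966)

\bibitem{GC} Goldberg, D.A., Chen, Y.: Polynomial time algorithm for optimal
stopping with fixed accuracy. arXiv:1807.02227. The bound quoted is from the version
entitled \emph{Beating the curse of dimensionality in options pricing and optimal
stopping}

\bibitem{KS} Karpowicz, A., Szajowski, K.: Anglers' fishing problem.
arXiv:1112.2271

\bibitem{KMS} Kearns, M., Mansour, Y., Singh, S.: Fast planning in stochastic
games. In: Proc. 16th Conference on Uncertainty in Artificial Intelligence,
pp. 309--316 (2000)

\bibitem{KN} Krone, S.M., Neuhauser, C.: Ancestral processes with selection. Theor.
Popul. Biol. \textbf{51}, 210--237 (1997)

\bibitem{LFKN} Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for
interactive proof systems. J. ACM \textbf{39}, 859--868 (1992)

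\bibitem{rub} Rubinstein, A.: Settling the complexity of computing approximate
two-player Nash equilibria. In: Proc. 57th IEEE FOCS, pp. 258--265 (2016)

\bibitem{shamir} Shamir, A.: How to share a secret. Comm. ACM \textbf{22}, 612--613
(1979)

\bibitem{ShS} Shmaya, E., Solan, E.: Two-player nonzero-sum stopping games in
discrete time. Ann. Probab. \textbf{32}, 2733--2764 (2004)

\bibitem{SST} Simon, R.S., Solan, E., Tomkowicz, G.: Multiplayer stopping games
with a conditionally atomless filtration. arXiv:2611.07184

\bibitem{SS} Solan, E., Solan, O.N.: Quitting games and linear complementarity
problems. Math. Oper. Res. \textbf{45}, 434--454 (2020)

\bibitem{sorin} Sorin, S.: Exponential weight algorithm in continuous time. Math.
Program. \textbf{116}, 513--528 (2009)

\bibitem{starr} Starr, N.: Optimal and adaptive stopping based on capture times.
J. Appl. Probab. \textbf{11}, 294--301 (1974)

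\bibitem{TR} Thuijsman, F., Raghavan, T.E.S.: Perfect information stochastic games
and related classes. Internat. J. Game Theory \textbf{26}, 403--408 (1997)

\bibitem{tverberg} Tverberg, H.: A generalization of Radon's theorem. J. London
Math. Soc. \textbf{41}, 123--128 (1966)

\end{thebibliography}
\end{document}
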